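# Adaptive extrapolation of gamma kernel density estimators and minimax integrated risk on the half-line

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a data-driven gamma kernel estimator of a density on the half-line. The estimator is itself a density. Smoothness is measured by $\int\rho^{2\beta}(f^{(\beta)})^2$, where $\beta\ge1$ is an integer and $\log\rho$ is Lipschitz in $\log x$. Under growth and regularity conditions on a central density, the estimator attains the order of the local minimax mean integrated squared error (MISE) without knowing $\beta$ or $\rho$. If a truncated version of $\int f/\rho$ varies slowly, it also attains the exact constant as the neighbourhood shrinks, even when that integral is infinite. For $\rho(x)=x$ and densities with a common bound near zero, the minimax MISE is asymptotic to an explicit constant times $(\log n/n)^{2\beta/(2\beta+1)}$. At every bounded density with an $O(x^{-1/2})$ tail and a square integrable fourth derivative, our MISE is $o(n^{-8/9})$. In contrast, under its bandwidth conditions, the estimator of Fauzi and Maesono has MISE of order at least $(\log n/n)^{8/9}$ at the exponential density.

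## 1 Introduction

Lifetimes, incomes and insurance claims are nonnegative, and their densities are often positive or even unbounded at the origin. A symmetric kernel then moves mass outside the support. Gamma kernels avoid this by letting the amount of smoothing depend on the location.

Let $X_1,\dots,X_n$ be independent with density $f$ on $(0,\infty)$. We measure the accuracy of an estimator $\check f$ by
$$MISE_f(\check f)=E_f\|\check f-f\|^2,$$
where $\|\cdot\|$ is the norm of $L^2(0,\infty)$.

Chen (2000) introduced gamma kernel estimators and obtained the order $n^{-4/5}$. Ouimet (2026) showed that Chen's first estimator has the minimax $L^2$ rate on Hölder classes of order at most two, but not beyond. Bias corrections give $n^{-8/9}$ (Igarashi and Kakizawa 2015) and, for an integer $k$ chosen in advance and a sufficiently smooth density, $n^{-4k/(4k+1)}$ (Igarashi and Kakizawa 2020).

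Write
$$K(y;x,v)=\frac{y^{1/v-1}e^{-y/(xv)}}{\Gamma(1/v)(xv)^{1/v}}$$
for the gamma density with mean $x$ and standard deviation $x\sqrt v$. Fauzi and Maesono (2020) applied the geometric extrapolation of Terrell and Scott (1980) to this kernel and proposed
$$\widehat f_{FM}(x)=\frac{A_h(x)^2}{A_{4h}(x)},\qquad A_h(x)=\frac1n\sum_{i=1}^nK(X_i;x+\sqrt h,\sqrt h).\tag{1}$$
With four derivatives, they derived mean squared errors of order $n^{-8/9}$ in the interior and $n^{-8/11}$ at the boundary, and they carried the interior order over to the MISE.

Exact minimax constants go back to Pinsker (1980) and, for densities, to Efromovich and Pinsker (1982) and Golubev (1992). Rigollet and Tsybakov (2007) attained them adaptively on $\mathbb R^d$ by aggregating convolution kernel estimators. A kernel whose width is proportional to $\rho(x)$ leads instead to a Sobolev class with weight $\rho$, and its integrated variance is proportional to $\int f/\rho$. Chen's kernel corresponds to $\rho(x)=\sqrt x$, and the kernel in Eq. (1) to $\rho(x)=x$. Classes of the latter type were studied by Brenner Miguel et al. (2021), whose bound for the unweighted MISE requires $E(1/X_1)<\infty$.

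Two difficulties remain:

- The gamma kernel results above use a prescribed order of smoothness and do not establish an optimal constant.
- If $f(0+)>0$, then $\int f(x)x^{-1}dx=\infty$. Pinsker's formula then gives no information for the weight that belongs to Eq. (1), and the estimator (1) can miss the order $n^{-8/9}$.

In this article we keep the kernel $K$ and let the data choose the extrapolation weights locally. We prove a version of Pinsker's formula in which $\int f/\rho$ is replaced by a truncated integral that is always finite, and we show that one estimator attains it for all weights and integer orders covered by our assumptions. When $\int f/\rho<\infty$ the constant has the classical form. When the integral diverges, we know of no published determination of these minimax risks, for any type of estimator. Section 3 gives examples, and the proofs are in the appendices.

## 2 Adaptive gamma kernel density estimator formulation

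Call a positive function $\rho$ *moderate* on an interval if $|\log\{\rho(x)/\rho(y)\}|\le B|\log(x/y)|$ there, for some constant $B$. All powers of $x$ and of $1+x$ are moderate. For an integer $\beta\ge1$, put
$$\Omega(g)=\int_0^\infty\rho(x)^{2\beta}\{g^{(\beta)}(x)\}^2dx.$$
An integral involving $g^{(r)}$ is read as $\infty$ unless $g^{(r-1)}$ is locally absolutely continuous on $(0,\infty)$. No boundary condition is imposed at zero.

We use the following assumptions on the weight and on a central density $f_0$:

**A1.** The weight $\rho$ is moderate on $(0,\infty)$, and $\Omega(f_0)<\infty$.

**A2.** $f_0(x)\le M\min\{x^{-\gamma},x^{-1/2}\}$ for some $M>0$ and $0\le\gamma<1/2$.

**A3.** For some $x_0\ge0$, $f_0$ is moderate on $(0,x_0]$ and $\int_{x_0}^\infty f_0/\rho<\infty$.

Assumption A2 allows a square integrable pole at the origin. Assumption A3 holds with $x_0=0$ whenever $\int f_0/\rho<\infty$. Throughout, $n\ge3$ and $\ell=\lceil\log n\rceil$, and $C$ denotes constants that do not depend on $n$.

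We first show that the estimator (1) leaves room for improvement.

**Theorem 2.1** *Let $f(x)=e^{-x}$. For every bandwidth sequence with $h\to0$ and $nh\to\infty$,*
$$\liminf_{n\to\infty}\,(n/\log n)^{8/9}MISE_f(\widehat f_{FM})>0.$$

**Remark 2.2** The pointwise orders of Fauzi and Maesono (2020) are not in question. The logarithm comes from integrating the factor $f(x)/(x+\sqrt h)$ in their variance formula. Read literally, their integrability assumption excludes exponential densities, although one of these is their first simulation example.

Set $n_2=\lceil n/\ell\rceil$ and $n_1=n-n_2$, and define
$$G_v(x)=\frac1{n_1}\sum_{i=1}^{n_1}K(X_i;x,v).$$
We combine these functions linearly, in the manner of Schucany and Sommers (1977). For weights $\omega_1,\dots,\omega_J$ and a positive function $\sigma$, let
$$T(x)=\sum_{j=1}^J\omega_jG_{j\sigma^2(x)}(x),\qquad L(x,y)=\sum_{j=1}^J\omega_jK(y;x,j\sigma^2(x)).\tag{2}$$
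The local bandwidth is $w(x)=x\sigma(x)$. The bias of $T$ is $\mathcal Bf$, where $\mathcal Bg(x)=\int L(x,y)g(y)dy-g(x)$. Put
$$c_\beta=\frac1{2\pi}\int(1-|\tau|^\beta)_+^2d\tau=\frac{2\beta^2}{\pi(\beta+1)(2\beta+1)}.$$

**Theorem 2.3** *For each integer $\beta\ge1$ and each $\varepsilon>0$, there are weights $\omega_1,\dots,\omega_J$ with the following property. Let $\sigma=\sigma_n\le\ell^{-2}$ be left continuous, and suppose that, for a fixed $B$ and uniformly in $x,y>0$,*
$$|\log\{w(x)/w(y)\}|\le B|\log(x/y)|+o(1).\tag{3}$$
*Then, for large $n$ and uniformly in functions $g$, densities $f$ and Borel sets $S\subset[e^{-2\ell},\infty)$,*
$$\|\mathcal Bg\|^2\le\{1+o(1)\}\int w^{2\beta}(g^{(\beta)})^2,\qquad\|\mathcal Bg\|^2\le C\int w^{2\beta+2}(g^{(\beta+1)})^2,\tag{4}$$
$$\int_SVar[T(x)]dx\le\frac{c_\beta+\varepsilon+o(1)}n\int_{S^+}\frac fw+\frac1n,\tag{5}$$
*where $S^+=\bigcup_{x\in S}(x/2,2x)$.*

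**Remark 2.4** The same weights also remove the pointwise loss at the boundary. Suppose that $f$ and $f^{(\beta)}$ are bounded. Take $b=n^{-1/(2\beta+1)}$ and $\sigma(x)=\sigma_1b/x$ in Eq. (2), with a small constant $\sigma_1$. Then the positive part of $\sum_{i=1}^\beta(-1)^{i-1}\binom\beta iT(x+ib)$ has mean squared error $O(n^{-2\beta/(2\beta+1)})$ uniformly in $x\ge0$. For $\beta=4$ this replaces $n^{-8/11}$ by $n^{-8/9}$. That order is already known for local polynomial estimators (Cheng et al. 1997), so we concentrate on the MISE.

Good choices of $\omega_j$ and $\sigma$ depend on the unknown $\beta$ and $\rho$, so we estimate the whole combination. Define a grid and a family of *cells* by
$$\mathcal V=\{j2^{-i}:1\le i,j\le\ell^2\},\qquad I=(e^{k/\ell},e^{(k+1)/\ell}],\quad-2\ell^2\le k<2\ell^2,$$
with $i,j,k$ integers. Let $\mathcal S_I$ be the linear span of $\{G_v1_I:v\in\mathcal V\}$. On each cell that contains one of $X_1,\dots,X_{n_1}$, let $\widehat f$ be the minimizer of
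$$\int_Ig^2-\frac2{n_2}\sum_{i>n_1}g(X_i),\qquad g\in\mathcal S_I.\tag{6}$$
Put $\widehat f=0$ elsewhere. This is a local form of the linear aggregate of Rigollet and Tsybakov (2007).

Finally, we correct the sign and the mass, following the idea of Gajek (1986). Let $c_*\ge0$ be the smallest number with $\int(\widehat f-c_*)_+\le1$. Our proposed estimator is
$$\widetilde f=(\widehat f-c_*)_++\Big\{1-\int(\widehat f-c_*)_+\Big\}n^{-2}1_{(0,n^2]}.\tag{7}$$
It is a probability density and depends only on the sample.

**Theorem 2.5** *Let $U$ be any random function that vanishes outside the cells and satisfies $U1_I\in\mathcal S_I$ for every cell. With $M_I=\sup_If$ and $p_I=\int_If$,*
$$MISE_f(\widetilde f)^{1/2}\le\Big\{E\|U-f\|^2+\ell^5\sum_IM_I\min(p_I,n_1^{-1})\Big\}^{1/2}+\frac1n.$$

To state the main result, we introduce the truncated integral
$$\Psi(t)=\int_0^\infty\min\Big\{\frac{f_0(x)}{\rho(x)},\,tf_0(x)^2\Big\}dx.\tag{8}$$
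Under A2, $f_0$ is square integrable. Hence $\Psi$ is finite, concave and nondecreasing, and $\Psi(t)/t$ decreases to zero. For $Q>0$, the equation
$$(2\beta+1)Qb^{2\beta}=\frac{\beta}{\pi(\beta+1)}\frac{\Psi(nb)}{nb}\tag{9}$$
therefore has a unique solution $b_n>0$, with $b_n\to0$ and $nb_n\to\infty$. Let $r_n$ be the common value of its two sides. Equivalently,
$$r_n=P_\beta Q^{\frac1{2\beta+1}}\Big\{\frac{\Psi(nb_n)}n\Big\}^{\frac{2\beta}{2\beta+1}},\qquad P_\beta=(2\beta+1)^{\frac1{2\beta+1}}\Big\{\frac\beta{\pi(\beta+1)}\Big\}^{\frac{2\beta}{2\beta+1}},\tag{10}$$
where $P_\beta$ is Pinsker's constant. Our last assumption is:

**A4.** With $p=(1-2\gamma)/(1-\gamma)$, we have $\ell^7n^{-p}=o(r_n)$.

By Eq. (10), $r_n$ is at least a constant times $n^{-2\beta/(2\beta+1)}$. Thus A4 is automatic if $\gamma<1/(2\beta+2)$, and in particular if $\gamma=0$.

For $0<\delta<1$, define
$$\mathcal N(\delta,Q)=\{\text{densities }f:\ |f-f_0|\le\delta f_0,\ \Omega(f-f_0)\le Q\}.$$
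For a class $\mathcal F$, write
$$R_n(\mathcal F)=\inf_{\check f}\sup_{f\in\mathcal F}MISE_f(\check f),\qquad\widetilde R_n(\mathcal F)=\sup_{f\in\mathcal F}MISE_f(\widetilde f).$$
The infimum is over all estimators, including those that know $\mathcal F$.

**Theorem 2.6** *Assume A1–A4, and let $\mathcal N=\mathcal N(\delta,Q)$.*

*(i) Both $R_n(\mathcal N)$ and $\widetilde R_n(\mathcal N)$ are of exact order $r_n$.*

*(ii) If $\Psi(2t)/\Psi(t)\to1$ as $t\to\infty$, then*
$$1\le\liminf_{n\to\infty}\frac{R_n(\mathcal N)}{r_n}\le\limsup_{n\to\infty}\frac{\widetilde R_n(\mathcal N)}{r_n}\le1+\delta.$$

**Remark 2.7** A window of width $b\rho(x)$ contains about $nb\rho(x)f_0(x)$ observations. The truncation in $\Psi(nb)$ acts where this number is below one, and there it is cheaper to estimate by zero. Such low density regions also drive the rates of Juditsky and Lambert-Lacroix (2004) on the real line.

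If $V=\int f_0/\rho<\infty$, then $\Psi(t)\to V$ and part (ii) applies. Since $f_0\in\mathcal N(\delta,Q)$ for arbitrarily small $Q$, we obtain the following.

**Corollary 2.8** *Let $f$ be a bounded density with $f(x)=O(x^{-1/2})$ as $x\to\infty$. If $\Omega(f)<\infty$ and $\int f/\rho<\infty$ for some moderate $\rho$, then*
$$MISE_f(\widetilde f)=o(n^{-2\beta/(2\beta+1)}).$$
*In particular, for such a bounded density with an $O(x^{-1/2})$ tail, the condition $\int(f^{(4)})^2<\infty$ alone gives $o(n^{-8/9})$.*

For the weight of Eq. (1), the result also holds over whole classes. Take $\rho(x)=x$, and let $\mathcal F_\gamma$ be the set of all densities with
$$\int_0^\infty x^{2\beta}\{f^{(\beta)}(x)\}^2dx\le Q,\qquad f(x)\le Mx^{-\gamma}\quad(0<x\le1).$$

**Theorem 2.9** *For every integer $\beta\ge1$ and all $M,Q>0$,*
$$R_n(\mathcal F_0)\sim\widetilde R_n(\mathcal F_0)\sim P_\beta Q^{\frac1{2\beta+1}}\Big(\frac{2\beta M}{2\beta+1}\,\frac{\log n}n\Big)^{\frac{2\beta}{2\beta+1}}.$$
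*For $0<\gamma<1/2$ and $p=(1-2\gamma)/(1-\gamma)$, both $R_n(\mathcal F_\gamma)$ and $\widetilde R_n(\mathcal F_\gamma)$ are of exact order $n^{-2\beta p/(2\beta+p)}$.*

## 3 Examples

Fauzi and Maesono (2020) simulated from six densities: an exponential, a gamma, a log-normal, an inverse Gaussian, a Weibull and an absolute normal density. With their parameter values, each is bounded, decays rapidly, and has square integrable derivatives of every order on $(0,\infty)$. Corollary 2.8 with $\rho=1$ gives $MISE_f(\widetilde f)=O(n^{-1+\varepsilon})$ for every $\varepsilon>0$ in all six cases. This comparison is asymptotic, and we make no claim about small samples.

Table 1 shows how the local minimax risk around $f_0(x)=e^{-x}$ depends on the weight. The entries follow by splitting the integral (8) where $t\rho f_0=1$. Theorem 2.6(ii) applies in the first three rows, and the same estimator serves in all four.

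**Table 1** Local minimax risk around the exponential density

| $\rho(x)$ | $\Psi(nb_n)$ | Order of $r_n$ |
|---|---|---|
| $x^a$, $a<1$ | $\to\Gamma(1-a)$ | $n^{-2\beta/(2\beta+1)}$ |
| $x\log(e+1/x)$ | $\sim\log\log n$ | $(\log\log n/n)^{2\beta/(2\beta+1)}$ |
| $x$ | $\sim\frac{2\beta}{2\beta+1}\log n$ | $(\log n/n)^{2\beta/(2\beta+1)}$ |
| $x^a$, $a>1$ | $\asymp(nb_n)^{1-1/a}$ | $n^{-2\beta/(2a\beta+1)}$ |

Exact constants are also available for some unbounded densities. Let $f_0(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$ and $\rho(x)=x^\alpha$, with $\alpha>(2\beta+1)/(2\beta+2)$. Then A1–A4 hold, and Theorem 2.6(ii) applies with
$$\Psi(nb_n)\sim\frac{2\beta\log n}{(2\beta+1)(2\alpha-1)\Gamma(\alpha)}.$$

## 4 Conclusion

Choosing the extrapolation weights from the data gives a gamma kernel estimator that attains the local minimax order of the MISE under A1–A4. When $\Psi$ varies slowly, it attains the exact constant as the neighbourhood shrinks. This includes densities that are positive at the origin under the weight $\rho(x)=x$, where the classical formula is infinite. When $\Psi$ grows like a power, we have found the order but not the constant. That constant and noninteger smoothness are left for future study.

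## Proof of Theorem 2.1

We begin with a formula that is also used in the next proof. If $y=xe^{\sigma z}$, then
$$\sigma yK(y;x,\sigma^2)=q_\sigma(z):=a_\sigma\exp\{-(e^{\sigma z}-1-\sigma z)/\sigma^2\},$$
where $a_\sigma=\sigma k^ke^{-k}/\Gamma(k)$ and $k=\sigma^{-2}$. By Stirling's formula, $q_\sigma(z)$ extends continuously to $[0,1]\times\mathbb R$, and $q_0$ is the standard normal density. The quantity $(e^{\sigma z}-1-\sigma z)/\sigma^2$ is at least $z^2/2$ for $z\ge0$. For $z<0$ it equals $\int_0^{|z|}(|z|-s)e^{-\sigma s}ds\ge|z|-1$. Hence
$$q_\sigma(z)\le Ce^{-|z|},\qquad0\le\sigma\le1.\tag{11}$$

Now put $v=\sqrt h$ and $\sigma=h^{1/4}$. We have $EA_h(x)=\{1+v(x+v)\}^{-1/v}$, so uniformly on $[0,1]$,
$$\log EA_h(x)=-x+v(x^2/2-1)+v^2(x-x^3/3)+O(v^3).$$
Consequently,
$$m_h(x):=\frac{\{EA_h(x)\}^2}{EA_{4h}(x)}=e^{-x}\{1-2h(x-x^3/3)+O(h^{3/2})\}.\tag{12}$$

Let $x$ run through any sequence of points in $[h^{1/8},1]$. For $j=1,2$, the kernel $K_j(y)=K(y;x+jv,jv)$ satisfies
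$$\sigma yK_j(y)=j^{-1/2}q_{\sigma\sqrt j}\{(z-z_j)/\sqrt j\},\qquad z_j=\sigma^{-1}\log(1+jv/x)\to0.$$
Thus $K_j\le C/(\sigma x)$, and $EK_j(X_1)\le1$. By Eq. (11) and dominated convergence,
$$Var[2K_1(X_1)-K_2(X_1)]\sim\frac{ae^{-x}}{\sigma x},\qquad a=\int\{2q_0(z)-2^{-1/2}q_0(z/\sqrt2)\}^2dz>0.$$
Put $s^2=ae^{-x}/(n\sigma x)$. Since $n\sigma x\ge nh^{3/8}\to\infty$, we have $s\to0$ and Lindeberg's condition holds. Both $A_h$ and $A_{4h}$ have variance $O(s^2)$, and their means are $e^{-x}+o(1)$. The delta method shows that $\{\widehat f_{FM}(x)-m_h(x)\}/s$ converges in law to $N(0,1)$.

This law gives mass less than $0.4$ to every interval of length one. Since the sequence of points was arbitrary, the mean squared error is at least $s^2/8$ throughout $[h^{1/8},1]$ for large $n$. Integration gives
$$MISE_f(\widehat f_{FM})\ge\frac{\log(1/h)}{Cnh^{1/4}},$$
which proves the claim when $h\le(\log n/n)^{4/9}$. For larger $h$, we have $s=o(h)$ on $[1/2,1]$. Eq. (12) then gives $MISE_f(\widehat f_{FM})\ge h^2/C$, and the claim follows again. ∎

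## Proof of Theorem 2.3

*Choice of the weights.* For small $a>0$, the function
$$\lambda_0(\tau)=\min[1,\{1+a-(1-a)|\tau|^\beta\}_+]$$
satisfies $|1-\lambda_0|\le(1-a)|\tau|^\beta$ and $(2\pi)^{-1}\int\lambda_0^2<c_\beta+\varepsilon$. Put $s=e^{-\tau^2/2}$. Because $\lambda_0$ equals one near zero and has compact support, we can write $1-\lambda_0=(1-s)^\beta\{1-sR_0(s)\}$ with $R_0$ continuous on $[0,1]$. Take a polynomial $R$ with $|R-R_0|\le a'$, and define the weights by
$$\lambda(\tau)=1-(1-s)^\beta\{1-sR(s)\}=\sum_{j=1}^J\omega_je^{-j\tau^2/2}.$$
Then $|\lambda-\lambda_0|\le a'\min(e^{-\tau^2/2},|\tau|^\beta)$. For small $a'$, therefore,
$$|1-\lambda(\tau)|\le|\tau|^\beta,\qquad\frac1{2\pi}\int\lambda^2\le c_\beta+\varepsilon.\tag{13}$$
Since $1-\lambda=O(\tau^{2\beta})$ at zero, we have $\sum\omega_j=1$ and $\sum\omega_jj^k=0$ for $1\le k<\beta$. Also,
$$\int y^kK(y;x,v)dy=x^k\prod_{i=0}^{k-1}(1+iv).$$
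It follows that $\mathcal B$ annihilates polynomials of degree at most $\beta$.

*Representation of the bias.* Write $\sigma=\sigma(x)$ and $y=xe^{\sigma z}$. Then
$$L(x,y)=\frac{\kappa_\sigma(z)}{\sigma y},\qquad\kappa_\sigma(z)=\sum_j\omega_jj^{-1/2}q_{\sigma\sqrt j}(z/\sqrt j),$$
and $\kappa_0$ has Fourier transform $\lambda$. For $r\in\{\beta,\beta+1\}$, Taylor's formula with integral remainder gives
$$\mathcal Bg(x)=w(x)^{r-1}\int_0^\infty H_\sigma(z)g^{(r)}(y)dy,\tag{14}$$
where
$$H_\sigma(z)=\frac1{(r-1)!}\int_z^{\operatorname{sgn}(z)\infty}\Big(\frac{e^{\sigma z'}-e^{\sigma z}}\sigma\Big)^{r-1}\kappa_\sigma(z')dz'.$$
The quotient is read as $z'-z$ when $\sigma=0$. Its modulus is at most $|z'|e^{\sigma|z'|}$. By Eq. (11), there are $c>0$ and $0<\sigma_1\le c/2$ such that
$$|\kappa_\sigma(z)|\le Ce^{-2c|z|},\qquad|H_\sigma(z)|\le Ce^{-c|z|}\qquad(\sigma\le\sigma_1).\tag{15}$$
The second bound also holds with absolute values inside the integral defining $H_\sigma$. Moreover, $H_\sigma(z)$ is jointly continuous for $0\le\sigma\le\sigma_1$ and $z\ne0$.

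The moments of $\kappa_0$ of orders $1,\dots,\beta-1$ vanish. For $r=\beta$, Taylor's formula applied to $e^{i\tau z}$ therefore gives
$$\lambda(\tau)-1=(i\tau)^\beta\int H_0(z)e^{i\tau z}dz.$$
By Eq. (13), convolution with $H_0$ has norm at most one on $L^2(\mathbb R)$ when $r=\beta$. When $r=\beta+1$ it is bounded, because $H_0$ is integrable.

*Change of coordinate.* The function $u(x)=\int_1^xds/w(s)$ maps $(0,\infty)$ onto $\mathbb R$. Put
$$\zeta=u(y)-u(x)=\int_0^ze^{\sigma z'}\frac{w(x)}{w(xe^{\sigma z'})}dz'.$$
By Eq. (3), the ratios $x/y$, $w(x)/w(y)$ and $\zeta/z$ lie in $[e^{-\vartheta},e^\vartheta]$, where $\vartheta=(B+1)\sigma|z|+o(1)$. This has two consequences.

(a) For fixed $\zeta$, we have $z\to\zeta$ and $\vartheta\to0$, uniformly in $x$. Here we use that $\zeta$ increases with $z$.

(b) For fixed $k$ and large $n$, $e^{k\vartheta-c|z|}\le C(1+|\zeta|)^{-2}$. This follows from $1+|\zeta|\le(1+|z|)e^\vartheta$.

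Define $\Phi(u(y))=w(y)^{r+1/2}g^{(r)}(y)$, so that $\int\Phi^2du=\int w^{2r}(g^{(r)})^2dy$. Eq. (14) becomes
$$w(x)^{1/2}\mathcal Bg(x)=\int k_n(u,\zeta)\Phi(u+\zeta)d\zeta,\qquad k_n(u,\zeta)=\Big\{\frac{w(x)}{w(y)}\Big\}^{r-1/2}H_\sigma(z),$$
with $u=u(x)$. The $L^2(du)$ norm of the left side is $\|\mathcal Bg\|$. If $\Phi\in L^2$, then (b), Eq. (15) and the Cauchy–Schwarz inequality justify the interchange of integrals in Eq. (14).

Let $\Delta_n(\zeta)=\sup_u|k_n(u,\zeta)-H_0(\zeta)|$. By left continuity the supremum can be taken over rational $u$, so $\Delta_n$ is measurable. By (a), (b) and dominated convergence, $\int\Delta_n\to0$. Young's inequality now gives both bounds in Eq. (4).

*The variance.* The same change of coordinate gives
$$w(y)\int_0^\infty L(x,y)^2dx=\int\kappa_\sigma(z)^2\frac{x^2}{y^2}\frac{w(y)}{w(x)}d\zeta\longrightarrow\int\kappa_0^2\le c_\beta+\varepsilon,$$
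uniformly in $y$, by (a), (b) and Eq. (13). We use this for $y\in S^+$. If $y\notin S^+$ and $x\in S$, then $\sigma|z|\ge\log2$. Since $\sigma\le\ell^{-2}$, for large $n$ we have
$$|L(x,y)|\le C(\sigma x)^{-1}2^{-c/\sigma}\le n^{-2}x^{-1},$$
and hence $\int_SL(x,y)^2dx\le e^2n^{-2}$. As $Var[T(x)]\le n_1^{-1}\int L(x,y)^2f(y)dy$ and $n_1\sim n$, Eq. (5) follows. ∎

To verify Remark 2.4, note that there $\sigma(x)\le\sigma_1$ and $w(x)=\sigma_1b$ for $x\ge b$. Eqs. (14) and (15) give bias $O(b^\beta)$ and variance $O(1/(nb))$ at all such points. The extrapolation adds a $\beta$th finite difference of $f$, which is $O(b^\beta)$. Taking the positive part cannot increase the error.

## Proof of Theorem 2.5

Condition on $X_1,\dots,X_{n_1}$, and let $(\psi_k)$ be an orthonormal basis of $\mathcal S_I$. It has at most $\ell^4$ elements. On an occupied cell, the minimizer of Eq. (6) has coefficients $n_2^{-1}\sum_{i>n_1}\psi_k(X_i)$. These are unbiased for the coefficients of the projection of $f$, and each has variance at most $M_I/n_2$. The conditional risk on $I$ is thus at most
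$$\inf_{g\in\mathcal S_I}\int_I(g-f)^2+\ell^4M_I/n_2.$$
The cell is occupied with probability at most $\min(1,n_1p_I)$. The event that it is empty contributes at most
$$M_Ip_I(1-p_I)^{n_1}\le M_I\min(p_I,n_1^{-1}).$$
Since $n_1/n_2\le\ell-1$, summing over the cells bounds $E\|\widehat f-f\|^2$ by the expression in braces in the theorem.

Let $P=(\widehat f-c_*)_+$. Then $\widehat f-P\le c_*$, with equality where $P>0$. Also, either $c_*=0$ or $\int P=1$. Hence
$$\int(\widehat f-P)(f-P)\le c_*\Big(1-\int P\Big)=0,$$
so $\|P-f\|\le\|\widehat f-f\|$. Finally $\|\widetilde f-P\|\le1/n$, and Minkowski's inequality completes the proof. ∎

## Proof of Theorem 2.6

Put $\eta=n^{-1/(1-\gamma)}$, so that $\eta\ge e^{-2\ell}$. Any nonnegative function $F$ that obeys the bound in A2 satisfies
$$\int_0^{2\eta}F^2+\frac{\ell^2}n\int_{\eta/2}^\infty\frac{F(x)}xdx=O(\ell^3n^{-p}),\qquad\sup_x\min\Big\{\frac{F(x)}n,xF(x)^2\Big\}=O(n^{-p}).\tag{16}$$

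### Upper bound

We prove a slightly more general inequality, which is needed again for Theorem 2.9. Let $F\ge0$ be continuous and satisfy A2 and A3, and define $\Psi_F$ by Eq. (8) with $F$ in place of $f_0$. Fix $\varepsilon>0$ and a function $g_0$ with $\Omega(g_0)<\infty$. Let $b\to0$ and $t=nb\to\infty$. We claim that, for a constant $C_1\ge1$ and uniformly over densities $f\le F$ with $\Omega(f-g_0)\le Q$,
$$\begin{aligned}E\|\widehat f-f\|^2\le{}&\{Q+o(1)\}b^{2\beta}+\{c_\beta+\varepsilon+o(1)\}\frac{\Psi_F(C_1t)}t\\&+\frac{2C_1}t\Big\{\Psi_F\Big(\frac t{C_1}\Big)-\Psi_F\Big(\frac t{2C_1}\Big)\Big\}+O(\ell^7n^{-p}).\end{aligned}\tag{17}$$

*The bandwidth.* Let $\sigma_*(x)=\min\{b\rho(x)/x,\ell^{-2}\}$. This function is moderate with a constant independent of $n$, and it is at least $n^{-C}$ on the cells. For a cell $I$, put $v_I=\inf_I\sigma_*^2$, choose $i$ with $\ell/2\le2^iv_I<\ell$, and set $\sigma^2=2^{-i}\lfloor2^iv_I\rfloor$ on $I$. Outside the cells set $\sigma=\sigma_*$.

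Then $\sigma\le\sigma_*$ and $\sigma/\sigma_*\to1$ uniformly. Hence Theorem 2.3 applies, with
$$w\le b\rho,\qquad\frac1w\le\{1+o(1)\}\Big(\frac1{b\rho}+\frac{\ell^2}x\Big).$$
For large $n$ we have $1\le i\le\ell^2$ and $J\le\ell$. Thus $j\sigma^2\in\mathcal V$ on each cell for $j\le J$, and $T1_I\in\mathcal S_I$.

*The bias.* There are smooth functions $g_1$ for which $g_1^{(\beta)}$ has compact support in $(0,\infty)$ and $\Omega(g_0-g_1)$ is arbitrarily small. Apply the first bound in Eq. (4) to $g_0-g_1$ and the second to $g_1$. This gives $\|\mathcal Bg_0\|=o(b^\beta)$. The first bound, applied to $f-g_0$, then gives $\|\mathcal Bf\|^2\le\{Q+o(1)\}b^{2\beta}$.

*The variance.* Call a cell *sparse* if it lies in $(0,x_0]$ and contains a point where $\rho F<1/t$. Let $S$ be the union of the cells that lie in $(\eta,\infty)$ and are not sparse, and take $U=T1_S$. Since $\rho F$ is moderate on $(0,x_0]$, we can choose $C_1$ so that $\rho F\le C_1/t$ on sparse cells and $\rho F\ge1/(C_1t)$ on $S^+\cap(0,x_0/4]$.

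On the latter set, $F/\rho=\min(F/\rho,C_1tF^2)$. On $(x_0/4,\infty)$, the integral of the difference between these two functions tends to zero by dominated convergence. Therefore
$$\int_{S^+}F/\rho\le\{1+o(1)\}\Psi_F(C_1t).$$
By Eqs. (5) and (16), $\int_SVar[T]$ is at most the second term of Eq. (17) plus $O(\ell^3n^{-p})$.

*The remaining terms.* The complement of $S$ is covered by $(0,2\eta]$, $(n^2,\infty)$ and the sparse cells. The integral of $f^2$ over the first set is controlled by Eq. (16), and over the second it is at most $M/n$. For the sparse cells we use
$$\frac s2\int_{\{\rho F\le1/s\}}F^2\le\Psi_F(s)-\Psi_F(s/2),\qquad s=t/C_1,$$
which is immediate from Eq. (8). Finally, A2 gives $M_I\min(p_I,n_1^{-1})=O(n^{-p})$ for each of the $4\ell^2$ cells: use $p_I$ for cells that begin to the left of $\eta$, and $n_1^{-1}$ for the others. The bound for $\widehat f$ in the proof of Theorem 2.5 now gives Eq. (17).

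Take $F=(1+\delta)f_0$, $g_0=f_0$ and $b=b_n$. Then $\Psi_F(s)=(1+\delta)\Psi((1+\delta)s)$. By Eq. (9),
$$Qb^{2\beta}=\frac{r_n}{2\beta+1},\qquad\frac{c_\beta\Psi(t)}t=\frac{2\beta r_n}{2\beta+1}.$$
Concavity of $\Psi$ and A4 show that the right side of Eq. (17) is $O(r_n)$. Under the condition of (ii), monotonicity gives $\Psi(at)\sim\Psi(t)$ for every $a>0$, so the third term is $o(r_n)$. Letting $\varepsilon\to0$ yields the bound $\{1+\delta+o(1)\}r_n$. Passing from $\widehat f$ to $\widetilde f$ adds at most $1/n=o(r_n^{1/2})$ to the root risk.

### Lower bound

We use independent perturbations on short intervals, as in Golubev and Nussbaum (1990), and the van Trees inequality, as in Belitser and Levit (1995). The prior variances are reduced where observations are scarce.

We need the following form of the inequality (Gill and Levit 1995). Suppose that a positive likelihood is smooth in a scalar parameter $\theta$, with mean zero score and Fisher information at most $\mathcal I$. Suppose that the prior density is continuously differentiable and compactly supported, with Fisher information $\mathcal I_0$. Then every estimator has Bayes mean squared error at least $1/(\mathcal I+\mathcal I_0)$.

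Write $b=b_n$ and $t=nb$, and fix $0<\varepsilon<\min(\delta,1/5)$.

*Basis functions.* Put $\mu_k=(N/k)^\beta-1$ for $1\le k<N$. By convergence of Riemann sums, we can fix $N$ so large that
$$\frac1N\sum_k\frac{\mu_k}{1+\mu_k}\ge\frac{(1-\varepsilon)\beta}{\beta+1},\qquad\frac1N\sum_k\mu_k\Big(\frac{k+\beta+1}N\Big)^{2\beta}\le\frac{(1+\varepsilon)\beta}{(\beta+1)(2\beta+1)}.\tag{18}$$
Consider trigonometric polynomials of period one, mean zero and degree at most $N+\beta$. On this space the form $\int_0^1(\varphi^{(\beta)})^2$ has eigenvalues $(2\pi\lceil k/2\rceil)^{2\beta}$. Impose the $\beta$ constraints $\varphi(0)=\dots=\varphi^{(\beta-1)}(0)=0$. By interlacing, the resulting subspace contains orthonormal functions $\varphi_1,\dots,\varphi_{N-1}$ whose $\beta$th derivatives are orthogonal and satisfy
$$\int_0^1(\varphi_k^{(\beta)})^2\le\{\pi(k+\beta+1)\}^{2\beta}.$$
Extend them by zero outside $[0,1]$. Their derivatives of order $\beta-1$ remain absolutely continuous.

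*Windows.* Choose a compact set $E\subset\{x>x_0/2:f_0(x)>0\}$ with $\int_{(x_0/2,\infty)\setminus E}f_0/\rho\le\varepsilon\Psi(1)$. Put
$$E_n=E\cup\{x\in[\eta,x_0/2]:b\rho(x)\le x\ell^{-2}\}.$$
Starting from $1$ in both directions, mark off consecutive intervals on which $\int dx/\rho=\pi Nb$. Let $D_i$ be the finitely many intervals that meet $E_n$.

Since $b\rho(x)/x\to0$ uniformly on $E_n$, these intervals cover $E_n$ for large $n$, and the ratios of their endpoints tend uniformly to one. Let $d_i$ be the left endpoint of $D_i$, and put $f_i=f_0(d_i)$ and $\rho_i=\rho(d_i)$. Using A1, A3 and the continuity of $f_0$ near $E$, we have uniformly in $i$
$$f_0\sim f_i\ \text{ and }\ \rho\sim\rho_i\ \text{ on }D_i,\qquad|D_i|\sim\pi Nb\rho_i.$$
For a constant $\Lambda\ge1$ to be chosen, define
$$s_i=(1-2\varepsilon)\min\{f_i,t\rho_if_i^2/\Lambda\},\qquad W=\int_{\bigcup D_i}\min\{f_0/\rho,tf_0^2/\Lambda\}.$$
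Then
$$\sum_is_i\sim\frac{(1-2\varepsilon)W}{\pi Nb},\qquad\{1-\varepsilon-o(1)\}\Psi(t/\Lambda)\le W\le\Psi(t).\tag{19}$$
To see the lower bound on $W$, note that the omitted part of $(x_0/2,\infty)$ contributes at most $\varepsilon\Psi(1)$ to $\Psi(t/\Lambda)$. On $(0,\eta)$ the integrand is at most $tf_0^2$. At the other omitted points it is at most $f_0/\rho\le t\ell^2f_0/(nx)$. By Eq. (16) and A4, these last two parts contribute $o(tr_n)=o(\Psi(t))$. This is $o(\Psi(t/\Lambda))$, because $\Psi(t)\le\Lambda\Psi(t/\Lambda)$.

*The prior.* Let $\xi_{ik}$ be independent, with a common even, smooth, compactly supported density of variance one and Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled normal density has these properties. Set
$$f_\theta=f_0+\sum_{i,k}\theta_{ik}\varphi_{ik},\qquad\theta_{ik}=\Big(\frac{s_i\mu_k}n\Big)^{1/2}\xi_{ik},\qquad\varphi_{ik}(x)=|D_i|^{-1/2}\varphi_k\Big(\frac{x-d_i}{|D_i|}\Big).$$
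On $D_i$,
$$|f_\theta-f_0|\le C\{s_i/(n|D_i|)\}^{1/2}\le C\Lambda^{-1/2}f_0,$$
with constants that do not depend on $\Lambda$. Fix $\Lambda$ so that the last bound is at most $\varepsilon f_0$. Then every $f_\theta$ is a density with $|f_\theta-f_0|\le\delta f_0$.

Next, $\Omega(f_\theta-f_0)\le\{1+o(1)\}Z$, where
$$Z=\frac1{nb^{2\beta}}\sum_{i,k}s_i\mu_k\Big(\frac{k+\beta+1}N\Big)^{2\beta}\xi_{ik}^2.$$
Eqs. (9), (18) and (19) give $EZ\le(1-\varepsilon)Q$ for large $n$. Since $b\rho_i\le d_i$, Eq. (16) gives
$$s_i/n\le\min(f_i/n,d_if_i^2)=O(n^{-p})=o(b^{2\beta}).$$
Therefore $Var(Z)\le C\,EZ\max_is_i/(nb^{2\beta})\to0$. The prior probability of $\{f_\theta\in\mathcal N\}$ thus tends to one.

*The Bayes risk.* Given an estimator $\check f$, which we may take to be square integrable, let $\check\theta_{ik}$ be $\int(\check f-f_0)\varphi_{ik}$ clipped to the range of $\theta_{ik}$. By Bessel's inequality,
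$$\|\check f-f_\theta\|^2\ge\sum_{i,k}(\check\theta_{ik}-\theta_{ik})^2.$$
The right side never exceeds $C\sum_is_i/n=O(r_n)$. Hence the event $\{f_\theta\notin\mathcal N\}$ contributes only $o(r_n)$ to its Bayes expectation.

For large $n$, the Fisher information for $\theta_{ik}$ is $n\int\varphi_{ik}^2/f_\theta\le n/s_i$. The information of its prior is at most $(1+\varepsilon)n/(s_i\mu_k)$. Apply the van Trees inequality conditionally on the other coordinates, and then use Eqs. (18) and (19). We get
$$R_n(\mathcal N)\ge\frac1{(1+\varepsilon)n}\sum_{i,k}\frac{s_i\mu_k}{1+\mu_k}-o(r_n)\ge(1-5\varepsilon)\frac{\Psi(t/\Lambda)}{\Psi(t)}r_n-o(r_n).$$
The ratio $\Psi(t/\Lambda)/\Psi(t)$ is at least $1/\Lambda$, which proves (i). Under the condition of (ii) it tends to one, and letting $\varepsilon\to0$ completes the proof. ∎

## Proof of Theorem 2.9

Let $f\in\mathcal F_\gamma$ and $x\ge1$. Apply the Sobolev inequality
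$$\sup_{[1,2]}|\varphi|\le C\{\|\varphi\|_{L^1[1,2]}+\|\varphi^{(\beta)}\|_{L^2[1,2]}\}$$
to $\varphi(s)=f(xs)$. It gives $f(x)\le C(x^{-1}+Q^{1/2}x^{-1/2})$. Hence the class has a continuous envelope $F$ that equals $Mx^{-\gamma}$ on $(0,1/2]$ and $Cx^{-1/2}$ on $[1,\infty)$. This envelope satisfies A2 and A3. Splitting the integral (8) at $(Mt)^{-1/(1-\gamma)}$, we find
$$\Psi_F(t)\sim M\log t\quad(\gamma=0),\qquad\Psi_F(t)\asymp t^{1-p}\quad(\gamma>0).\tag{20}$$

Define $b_n$ and $r_n$ by Eq. (9) with $\Psi_F$ in place of $\Psi$. If $\gamma=0$, then $\log(nb_n)\sim\frac{2\beta}{2\beta+1}\log n$, so $r_n$ is asymptotic to the expression in the theorem. If $\gamma>0$, then $r_n\asymp n^{-2\beta p/(2\beta+p)}$. In both cases $\ell^7n^{-p}=o(r_n)$. Eq. (17) with $g_0=0$ gives the upper bounds, exactly as in the previous proof.

For the lower bounds, let $\chi$ be a smooth function with values in $[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Let $\psi$ be a smooth density supported in $[1,2]$. For $0<\delta<1$, put
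$$f_0(x)=\frac M{1+\delta}x^{-\gamma}\chi(x/a)+\frac mA\psi(x/A),$$
where $a<1/2$ is small, $A>1$ is large, and $m\in[0,1]$ makes $f_0$ a density. Scaling gives $\Omega(f_0)=O(a^{1-2\gamma}+A^{-1})$, so we can arrange that $\Omega(f_0)\le\delta^2Q$. Then
$$\mathcal N(\delta,(1-\delta)^2Q)\subset\mathcal F_\gamma.$$
The function $\Psi$ of this density obeys Eq. (20) with $M/(1+\delta)$ in place of $M$, and A1–A4 hold. For $\gamma>0$, Theorem 2.6(i) gives the lower bound. For $\gamma=0$, apply Theorem 2.6(ii) and let $\delta\to0$. ∎

## References

Belitser, E., & Levit, B. (1995). On minimax filtering over ellipsoids. *Mathematical Methods of Statistics*, *4*, 259–273.

Brenner Miguel, S., Comte, F., & Johannes, J. (2021). Spectral cut-off regularisation for density estimation under multiplicative measurement errors. *Electronic Journal of Statistics*, *15*, 3551–3573.

Chen, S. X. (2000). Probability density function estimation using gamma kernels. *Annals of the Institute of Statistical Mathematics*, *52*, 471–480.

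Cheng, M.-Y., Fan, J., & Marron, J. S. (1997). On automatic boundary corrections. *Annals of Statistics*, *25*, 1691–1708.

Efromovich, S., & Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems of Information Transmission*, *18*, 175–189.

Fauzi, R. R., & Maesono, Y. (2020). New type of gamma kernel density estimator. *Journal of the Korean Statistical Society*, *49*, 882–900.

Gajek, L. (1986). On improving density estimators which are not bona fide functions. *Annals of Statistics*, *14*, 1612–1618.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, *1*, 59–79.

Golubev, G. K. (1992). Nonparametric estimation of smooth probability densities in $L_2$. *Problems of Information Transmission*, *28*, 44–54.

Golubev, G. K., & Nussbaum, M. (1990). A risk bound in Sobolev class regression. *Annals of Statistics*, *18*, 758–778.

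Igarashi, G., & Kakizawa, Y. (2015). Bias corrections for some asymmetric kernel estimators. *Journal of Statistical Planning and Inference*, *159*, 37–63.

Igarashi, G., & Kakizawa, Y. (2020). Higher-order bias corrections for kernel type density estimators on the unit or semi-infinite interval. *Journal of Nonparametric Statistics*, *32*, 617–647.

Juditsky, A., & Lambert-Lacroix, S. (2004). On minimax density estimation on $\mathbb R$. *Bernoulli*, *10*, 187–220.

Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, *16*, 120–133.

Rigollet, P., & Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Mathematical Methods of Statistics*, *16*, 260–280.

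Schucany, W. R., & Sommers, J. P. (1977). Improvement of kernel type density estimators. *Journal of the American Statistical Association*, *72*, 420–423.

Terrell, G. R., & Scott, D. W. (1980). On improving convergence rates for nonnegative kernel density estimators. *Annals of Statistics*, *8*, 1160–1163.
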